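# Approximation by $d+1$ Neurons with Dimension-Free and Asymptotically Exact Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of bits stored in a fixed-size network depends on the input dimension. Consider uniform $\varepsilon$-approximation of bounded functions on $[0,1]^d$ with a concave modulus of continuity $\omega$, and put $T=1/\omega^{-1}(2\varepsilon)$ and $n=\lfloor T\rfloor+1$. We construct one activation for which networks of widths $(d,1)$ use $O(n^d)$ bits with an *absolute* constant, and we prove a matching lower bound for every activation. The upper bound holds whenever $n\ge d$, and in every dimension unless $T$ lies just below an integer, where we show that it can fail. In high dimension we also find the leading constant: if $T-\lfloor T\rfloor\le 1/(2n)$, the optimal cost is $(1+o(1))n^d$ bits as $d\to\infty$. The same estimates hold for the Kolmogorov–Tikhomirov entropy. On $\alpha$-Hölder classes, as $\varepsilon\to0$, the bit count of Cheng, Wang and Wang can therefore be divided by a factor of order $4^{d/\alpha}$, and by no more.

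## 1 Introduction

With a suitable activation, a network of fixed size approximates every continuous function on $[0,1]^d$ [10, 14, 15]. Accuracy is then paid for in the length of the parameters, which recent work has begun to bound [3, 8]. Cheng, Wang and Wang [2] proved that $d+1$ hidden neurons is the minimum for $d\ge2$. They also gave a network of that size which approximates an $\alpha$-Hölder class with $\Theta(\varepsilon^{-d/\alpha})$ bits, the order of the entropy found by Kolmogorov and Tikhomirov [6]. The constants in these bounds depend on $d$, and the upper and lower ones are exponentially far apart. This raises two questions.

**How does the cost depend on the dimension?** Let $T=1/\omega^{-1}(2\varepsilon)$. For fixed $d$ the entropy has order $T^d$ [6, 9, 13]. For $\omega(t)=\lambda t^\alpha$, the best network of [2] stores about $4^{d/\alpha}T^d\log_25$ bits. For $\omega(t)=1/\log(1/t)$ near zero it stores about $T^{4d}$ bits, and [2] notes that it is then not optimal. Retuning the classical sampling argument removes the exponential loss for small $\varepsilon$, but still spends about $\log d$ bits on each sample. We remove this loss too. **As $\varepsilon\to0$, the optimal cost lies between $(1-o(1))T^d$ and $6.5\,T^d$ bits, for every $d$ and every concave $\omega$** (Theorems 3.3 and 3.4).

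**What is the exact cost?** For Lipschitz functions of one variable the entropy is asymptotic to $2T$ [6]. We know of no earlier determination of the leading constant in several variables. We obtain it as $d\to\infty$, on a sequence of intervals of accuracies accumulating at zero. In particular, **accuracy $\frac12\omega(1/m)$ costs $(1+o(1))(m+1)^d$ bits** for every integer $m\ge1$ (Theorem 4.2).

**Earlier ideas.** Listing approximants inside an activation goes back to Maiorov and Pinkus [10]. The addressing layer and the definition of bit complexity come from [2], and differences of neighboring values are stored in [2, 6]. The reduction from a concave modulus to a linear one is Korneichuk's [7]. The bound on the sum of partial derivatives used in Section 3 also underlies Austin's junta theorem [1]. Section 4 is in the spirit of the counting arguments of Kleitman [5] and Kahn [4] on the discrete cube. The additional difficulty here is that one bit must serve a whole cell, on which the function may oscillate by almost $2\varepsilon$.

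**Table 1.** Bits for $1$-Lipschitz functions bounded by $1$, at accuracy $\varepsilon=1/(2m)$. The first two rows bound the logarithm of the largest parameter. The constant $C$ is absolute.

| Reference | Neurons | Bits | Range |
|---|---|---|---|
| Fan et al. [3] | $O(d)$ | $O_d(m^{2d}\log m)$ | $m\to\infty$ |
| Li et al. [8] ($L^p$) | $O(d)$ | $O_{d,p}(m^d)$ | $m\to\infty$ |
| Cheng et al. [2] | $d+1$ | about $(4m+1)^d\log_25$ | all $d,m$ |
| Theorem 3.3 | $d+1$ | $\le C(m+1)^d$ | all $d,m$ |
| Theorem 4.2 | $d+1$ | $(1+o(1))(m+1)^d$ | $d\to\infty$ |
| Theorem 3.4, any activation | $d^{O(1)}$ | $\ge(1-o(1))(m+1)^d$ | $d+m\to\infty$ |

Our **main contributions** are the following.

1. **Dimension-free bit complexity.** One activation, independent of $d$, $\omega$ and $\varepsilon$, attains the optimal neuron count and the optimal bit count up to an absolute constant.
2. **Exact high-dimensional asymptotics.** At the accuracies above, one bit per grid point is necessary and sufficient, with a relative error exponentially small in $d$.
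3. **Limits of both statements.** Neither extends to all pairs $(d,\varepsilon)$ with the same count $n^d$ (Proposition 4.3).

Section 2 fixes the notation. Sections 3 and 4 treat the two questions in turn, and Section 5 lists limitations and open problems. The longer proofs are in the appendices.

## 2 Setting

**Function class.** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$. For $d\ge1$ and $R>0$, put
$$
\mathcal H^\omega_R=\{f:[0,1]^d\to[-R,R]\ :\ |f(x)-f(y)|\le\omega(\|x-y\|_\infty)\ \text{ for all }x,y\}.
$$
The class in [2] is the case $\omega(t)=\lambda t^\alpha$. All distances in $\mathbb R^d$ are measured in $\|\cdot\|_\infty$. We write $C$ for absolute constants and $C_{\omega,R}$ for constants that depend only on $\omega$ and $R$.

We use McShane's theorem [12]: a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space. By concavity, it applies to the metric $\omega(\|x-y\|_\infty)$. Truncating the extension preserves any given bound on the values.

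**Networks and bit complexity.** A network of widths $(d,1)$ with activation $\phi$ is a function
$$
\Phi(x)=a\,\phi\bigl(W_2\,\phi(W_1x+b_1)+b_2\bigr)+b_3,\qquad W_1\in\mathbb R^{d\times d},\quad W_2\in\mathbb R^{1\times d}.
$$
As in [2], a nonzero rational parameter costs one sign bit plus the binary lengths of its reduced numerator and denominator. The total over all nonzero parameters is $\operatorname{bit}(\Phi)$. For an architecture $\mathcal A$ and an activation $\phi$, set
$$
B_\varepsilon(\mathcal A;\phi)=\sup_{f\in\mathcal H^\omega_R}\ \inf\{\operatorname{bit}(\Phi):\|f-\Phi\|_\infty\le\varepsilon\},
$$
where $\Phi$ ranges over the corresponding networks with rational parameters.

**Entropy.** Let $H_\varepsilon$ be the base-$2$ logarithm of the least number of sets of uniform diameter at most $2\varepsilon$ that cover $\mathcal H^\omega_R$. Each such set lies within $\varepsilon$ of its *center*, the average of its pointwise supremum and infimum.

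Let $E_d(t)$ be the entropy at accuracy $\frac12$ of the $1$-Lipschitz functions $F$ on $[0,t]^d$ with $F(0)=0$. It is nondecreasing in $t$.

**The critical grid.** Throughout, $0<\varepsilon<R$ and $2\varepsilon\le\omega(1)$. Define
$$
h=\omega^{-1}(2\varepsilon),\qquad T=1/h,\qquad n=\lfloor T\rfloor+1\ge2,\qquad \theta=T-\lfloor T\rfloor. \tag{1}
$$
The grid of spacing $h$ in $[0,1]^d$ has $n^d$ points.

## 3 Optimal bit complexity: absolute constants

### 3.1 Sufficiency: a $(d,1)$ network

We first build an activation that turns any bound on $E_d$ into a network. We then bound $E_d$.

#### 3.1.1 Construction from a codebook

**The codebook activation.** For positive integers $d,M,W$, let $\mathcal L(d,M)$ be the finite set of $1$-Lipschitz functions $F:\{0,\dots,M\}^d\to\mathbb Z$ with $F(0)=0$. Consider lists $G_0,G_1,\dots$ of functions $\{0,\dots,M\}^d\to\{-M,\dots,M\}$ such that every $F\in\mathcal L(d,M)$ is uniformly within $W$ of a member. The *codebook* $\mathcal C(d,M,W)$ is the lexicographically first such list of minimum length. The *address* of a grid point $p$ is $r(p)=\sum_ip_i(M+1)^{i-1}$.

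Every positive integer $t$ has a unique representation
$$
t=2^\kappa\Bigl(1+2\bigl(r+2^\kappa d+2^{2\kappa}M+2^{3\kappa}W+2^{4\kappa}j\bigr)\Bigr) \tag{2}
$$
with nonnegative integers $\kappa,j$ and $0\le r,d,M,W<2^\kappa$. If $d,M,W\ge1$, if $\mathcal C(d,M,W)$ has a member $G_j$, and if $r=r(p)$ is an address, define $\varrho_*=G_j(p)$ on $[t,t+1)$. Put $\varrho_*=0$ on the rest of $[0,\infty)$, and $\varrho_*(t)=\lfloor t\rfloor$ for $t<0$. This step function is locally bounded and computable. We abbreviate $B^*_\varepsilon=B_\varepsilon((d,1);\varrho_*)$.

**The network.** Given $W\le M$ and $j$, take $\kappa=d\lceil\log_2(M+1)\rceil$, and let $N_j$ be the integer (2) with $r=0$. Then
$$
\begin{aligned}
u_i(x)&=\varrho_*(Mx_i-M-1)=\lfloor Mx_i\rfloor-M-1,\\
z(x)&=\varrho_*\Bigl(N_j+2^{\kappa+1}\sum_{i=1}^d(M+1)^{i-1}(u_i(x)+M+1)\Bigr)=G_j(\lfloor Mx\rfloor),\\
\Phi(x)&=\delta\,z(x)+\delta q_0
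\end{aligned} \tag{3}
$$
is a network of widths $(d,1)$. Suitable choices of $M$, $W$, $j$, $\delta$ and $q_0$ give the following reduction.

**Proposition 3.1 (Reduction to Lipschitz entropy).** *For every $\tau\in(0,1]$,*
$$
\max\{B^*_\varepsilon,H_\varepsilon\}\le E_d(T+\tau)+Cd^2\log(2n/\tau)+C_{\omega,R}.
$$

The proof is in Appendix A.1.

#### 3.1.2 Encoding differences along one direction

To lose only a constant factor in the number of samples, the grid spacing must be $1-O(1/d)$. The samples must then be stored to precision $O(1/d)$, while neighboring samples may differ by almost $1$. However, a function that is $1$-Lipschitz for $\|\cdot\|_\infty$ satisfies $\sum_j|\partial_jF|\le1$ almost everywhere. After a suitable shift of the grid, the mean difference along one axis is therefore at most $1/d$.

A shift adds one grid point per shifted axis, which is too expensive when $d\gg n$. We shift only $k$ of the axes.

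**Proposition 3.2 (Shifted difference encoding).** *Let $N\ge2$ and $1\le k\le d$ be integers, and let $0<\eta<1$. Put $\ell=1-\eta$, $\gamma=\eta(1-1/N)$ and $K=(N+1)^kN^{d-k}$. Then*
$$
E_d(N\ell)\le K\log_2\Bigl(2e\Bigl(2+\frac{\ell}{k\gamma}\Bigr)\Bigr)+\frac K{N+1}\log_2\Bigl(3+\frac2\gamma\Bigr)+k\log_2\Bigl\lceil\frac N\eta\Bigr\rceil+\log_2k. \tag{4}
$$

The proof is in Appendix A.2. Taking $k=\min\{d,n\}$, as detailed in Appendix A.3, yields the first main result.

**Theorem 3.3 (Dimension-free upper bound).** *For all $d$ and $\varepsilon$,*
$$
\max\{B^*_\varepsilon,H_\varepsilon\}\le C\,n^d\log_2\frac2{1-\theta}+C_{\omega,R}.
$$
*If $n\ge d$, the logarithmic factor can be omitted. For every fixed $d$, $\omega$ and $R$,*
$$
\limsup_{\varepsilon\to0}\ T^{-d}\max\{B^*_\varepsilon,H_\varepsilon\}\le e^{1/4}\log_2(12e)<6.5 .
$$

### 3.2 Necessity: one bit per grid point

The lower bound is the classical sign-pattern argument [6]. We add a generic offset so that it also covers integer $T$.

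**Theorem 3.4 (Lower bound for every activation).** *We have $H_\varepsilon\ge n^d$. If $\mathcal A$ is any architecture with $P$ weights and biases, possibly with skip connections, and $\phi$ is any activation, then*
$$
B_\varepsilon(\mathcal A;\phi)\ge n^d-2P\log_2(n^d+1).
$$

The proof is in Appendix B. If $P$ is polynomial in $d$, the right-hand side is $(1-o(1))n^d$ whenever $n^d\to\infty$.

**Remark 3.5 (Elementary activations and higher smoothness).** The codebook also gives affirmative, though impractical, answers to open problems (i) and (iii) of [2].

For (i), exhaustive search computes $\varrho_*$ at a nonnegative integer in time bounded by a fixed tower of exponentials. Its positive and negative parts are therefore Kalmár elementary. By Mazzanti's theorem [11], every such function is a finite term in constants, addition, truncated subtraction, multiplication, integer division and exponentiation. Thus $\varrho_*$ is elementary in the sense of [2].

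For (iii), fix $s>1$. Replace $\mathcal L(d,M)$ by the tables $p\mapsto\lfloor Mf(p/M)\rfloor$ with $f$ in the unit ball of $C^s([0,1]^d)$. This ball has entropy $O_{d,s}(M^{d/s})$ at accuracy $1/M$ [6]. With $W=2$, $\delta=1/M$ and $q_0=0$, network (3) has error $O_d(1/M)$. It thus attains the optimal order $\varepsilon^{-d/s}$.

## 4 High dimension: exactly one bit per grid point

Our strategy has two stages. The first records the minimum of $F$ on $o(n^d)$ boxes. These are chosen so that, on each of $n^d$ cells, one of just two known functions approximates $F$. The second stage says which one.

**The cells.** Fix $n\ge2$ and put
$$
m=n-1,\quad T_0=m+\frac7{12n},\quad \ell=\frac{T_0}n,\quad \eta=\frac1{12n^2},\quad w=1-\eta,\quad \sigma=T_0-mw.
$$
Then
$$
0<\eta<\sigma<\frac2{3n}<\frac{17}{24n}\le1-\ell. \tag{5}
$$
Partition $[0,T_0]^d$ into $n^d$ cubes of side $\ell$, called *cells*.

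**Lemma 4.1 (Covering pairs of points).** *There are $S$ "thin" boxes of diameter at most $w$ and $S$ "thick" boxes of diameter at most $w+\sigma$, all closed and contained in $[0,T_0]^d$, with*
$$
S\le C\,d\,n^de^{-d/(12n)}\log n,
$$
*and with the following property. If two points of one cell, possibly equal, lie in no thin box, then some thick box contains both.*

The proof is in Appendix C.1. The boxes do not depend on the function.

**The first stage.** Let $F$ be $1$-Lipschitz on $[0,T_0]^d$ with $F(0)=0$. For each box $U$, record
$$
\mu_U=\eta\,\bigl\lfloor\eta^{-1}\textstyle\min_UF\bigr\rfloor .
$$
Since $|F|\le n$, there are at most $24n^3+1$ possibilities for each box. On a thin box we have $\mu_U\le F\le\mu_U+1$. On a thick box we have $\mu_U\le F\le\mu_U+1+\sigma$.

If $x$ lies in a thin box, let $U$ be the first such box and put $G(x)=\mu_U+\frac12$. Then $|F(x)-G(x)|\le\frac12$. Call all other points *unresolved*.

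By Lemma 4.1, every unresolved point $x$ lies in a thick box. Taking extrema over the thick boxes that contain it, define
$$
F_-(x)=\max_{U\ni x}\mu_U,\qquad F_+(x)=\min_{U\ni x}(\mu_U+1+\sigma).
$$
These functions are determined by the record, and $F_-\le F\le F_+$. Any two unresolved points $x,y$ of one cell share a thick box, so
$$
F_+(y)-F_-(x)\le1+\sigma. \tag{6}
$$

**The second stage.** In each cell, at least one of the following holds:

- $F\le F_-+1$ at all unresolved points;
- $F\ge F_+-1$ at all unresolved points.

Indeed, if the first fails at $x$ and the second fails at $y$, then (5) and (6) give
$$
F(x)-F(y)>2-\bigl(F_+(y)-F_-(x)\bigr)\ge1-\sigma>\ell\ge\|x-y\|_\infty,
$$
which contradicts the Lipschitz condition.

Record one bit per cell to name a valid alternative. At the unresolved points of the cell, put $G=F_-+\frac12$ in the first case and $G=F_+-\frac12$ in the second. Now $|F-G|\le\frac12$ everywhere, and counting records gives
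$$
E_d(T_0)\le n^d+2S\log_2(24n^3+1). \tag{7}
$$

If $\theta\le1/(2n)$ and $\tau=1/(12n)$, then $T+\tau\le T_0$. The term $Cd^2\log(2n/\tau)$ in Proposition 3.1 is at most $Cd\,n^de^{-d/(12n)}\log^2n$. Combining that proposition with (7) and Theorem 3.4 proves the second main result.

**Theorem 4.2 (Exact leading constant).** *If $0\le\theta\le1/(2n)$, then*
$$
\max\{B^*_\varepsilon,H_\varepsilon\}\le n^d\bigl(1+C\,d\,e^{-d/(12n)}\log^2n\bigr)+C_{\omega,R}.
$$
*Consequently, for fixed $\omega$ and $R$, uniformly over these accuracies,*
$$
B^*_\varepsilon=(1+o(1))\,n^d\quad\text{and}\quad H_\varepsilon=(1+o(1))\,n^d\qquad\text{as }\frac d{n\log n}\to\infty.
$$
*No activation and no architecture of size polynomial in $d$ has a smaller leading constant.*

The cost thus jumps at $\varepsilon=\frac12\omega(1/m)$ for each integer $m\ge2$. At this accuracy it is $(1+o(1))(m+1)^d$ as $d\to\infty$. At any fixed larger tolerance it is $O(m^d)$, by Theorem 3.3. The next result shows that the latter constant must blow up near the jump.

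**Proposition 4.3 (Obstruction just below an integer).** *Let $\omega(t)=\lambda t$, $R\ge2\varepsilon$, $1\le k\le d$ and $J=(n+1)^k$. If $1-\theta\le2^{-J}/(2J)$, then*
$$
H_\varepsilon\ge(J-1)\,n^{d-k}=\bigl((1+1/n)^k-n^{-k}\bigr)n^d.
$$

The proof is in Appendix C.2. For fixed $n$, the factor in front of $n^d$ is unbounded in $k$. Hence some dependence on $\theta$ is necessary in both Theorem 3.3 and Theorem 4.2. By inequality (9) below, this applies to networks as well as to the entropy.

## 5 Discussion

**Limitations.** These results measure storage only. Evaluating $\varrho_*$ and finding the index $j$ involve exhaustive search, whereas the parameters in [2] have closed forms. The leading constant is determined only for $\theta\le1/(2n)$ and $d\gg n\log n$. We show that the factor $\log_2(2/(1-\theta))$ cannot be deleted, but not that its growth rate is sharp.

**Open problems.** (i) For which $\theta$ does Theorem 4.2 remain true? (ii) If $\varepsilon\to0$ first, the ratio $H_\varepsilon/T^d$ eventually lies between $1$ and $6.5$. Does its upper limit tend to $1$ as $d\to\infty$?

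## References

1. T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* 211, 2016.
2. Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
3. F.-L. Fan, Z.-Y. Li, C.-Y. Wang and J.-J. Wang. On explicit super-expressive approximation for neural networks. arXiv:2607.06781, 2026.
4. J. Kahn. Range of cube-indexed random walk. *Israel J. Math.* 124, 2001.
5. D. Kleitman. On Dedekind's problem: the number of monotone Boolean functions. *Proc. Amer. Math. Soc.* 21, 1969.
6. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
7. N. P. Korneichuk. *Exact Constants in Approximation Theory.* Cambridge University Press, 1991.
8. B. Li, Z. Shen, H. Yang and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.
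9. G. G. Lorentz. Metric entropy and approximation. *Bull. Amer. Math. Soc.* 72, 1966.
10. V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.
11. S. Mazzanti. Plain bases for classes of primitive recursive functions. *Math. Log. Quart.* 48, 2002.
12. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
13. A. F. Timan. The order of growth of $\varepsilon$-entropy of spaces of real continuous functionals defined on a connected compactum. *Uspekhi Mat. Nauk* 19, 1964.
14. D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
15. S. Zhang, Z. Shen and H. Yang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. *J. Mach. Learn. Res.* 23, 2022.

## Appendix

## A Proofs of Section 3.1

### A.1 Proof of Proposition 3.1

**Step 1: replace the modulus by its tangent.** Let $L$ be the right derivative of $\omega$ at $h$, and put $A=2\varepsilon-Lh$. Concavity and $h\le1$ give
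$$
A\ge0,\qquad \omega(t)\le A+Lt,\qquad 0<\omega(2)-\omega(1)\le L\le T\omega(1). \tag{8}
$$
For $f\in\mathcal H^\omega_R$, define
$$
g(x)=\frac A2+\min_{y\in[0,1]^d}\bigl(f(y)+L\|x-y\|_\infty\bigr).
$$
The function $g$ is $L$-Lipschitz. By (8), the minimum lies between $f(x)-A$ and $f(x)$. Hence $\|f-g\|_\infty\le A/2$ and $\|g\|_\infty\le2R$.

**Step 2: discretize.** Take $W=\lceil4n/\tau\rceil$ and $M=\lceil2T(W+3)\rceil$. Choose a dyadic number $\delta$ of least denominator with
$$
\frac L{2T(W+3)}\le\delta\le\frac L{2T(W+2)}.
$$
None of these depends on $f$, and $L/M\le\delta$. Put
$$
q_0=\lfloor g(0)/\delta\rfloor,\qquad F(p)=\lfloor g(p/M)/\delta\rfloor-q_0 .
$$
Distances between grid points are integers, so rounding down preserves the Lipschitz bound. Thus $F\in\mathcal L(d,M)$.

Choose $G_j\in\mathcal C(d,M,W)$ within $W$ of $F$. In network (3), the errors from the grid, the rounding and the codebook are at most $\delta$, $\delta$ and $W\delta$. Therefore
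$$
\|f-\Phi\|_\infty\le\frac A2+(W+2)\delta\le\frac A2+\frac{Lh}2=\varepsilon .
$$

**Step 3: bound the length of the codebook.** Extend each member of $\mathcal L(d,M)$ to a $1$-Lipschitz function on $[0,M]^d$, and divide distances and values by $2W$. This shows that $2^{E_d(M/(2W))}$ real functions approximate all of $\mathcal L(d,M)$ within $W$. Since $F\pm W$ are integers and $|F|\le M$, we may round these functions down and truncate them to $[-M,M]$. Moreover,
$$
\frac M{2W}\le T+\frac{6T+1}{2W}\le T+\tau .
$$
Hence $\log_2(j+1)\le\log_2|\mathcal C(d,M,W)|\le E_d(T+\tau)$.

**Step 4: count bits.** The second-layer bias in (3) is a positive integer below $2^{5\kappa+2}(j+1)$. It costs at most $E_d(T+\tau)+C\kappa$ bits. The other $3d$ nonzero hidden parameters cost at most $C\kappa$ bits each, and $\kappa\le Cd\log(2n/\tau)$.

The interval that defines $\delta$ has length $L/(2T(W+2)(W+3))$. By (8), the numbers $\delta$ and $\delta q_0$ therefore cost at most $C\log(2n/\tau)+C_{\omega,R}$ bits. This proves the bound on $B^*_\varepsilon$.

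Finally, $\Phi$ is determined by $j$ and $q_0$, and $q_0$ takes at most $4R/\delta+2$ values. This proves the bound on $H_\varepsilon$. ∎

### A.2 Proof of Proposition 3.2

Let $F$ be $1$-Lipschitz on $[0,N\ell]^d$ with $F(0)=0$, and extend it to $\mathbb R^d$.

**Step 1: the shifted grids.** For $u\in[-\ell/2,\ell/2]^k$, let $Z_u$ be the following product grid. Its $i$th coordinate ranges over
$$
u_i+\ell\{0,\dots,N\}\quad(i\le k),\qquad \tfrac\ell2+\ell\{0,\dots,N-1\}\quad(i>k).
$$
It has $K$ nodes, and each point of $[0,N\ell]^d$ is within $\ell/2$ of a node. For $j\le k$, let $V_j(u)$ be the sum of $|F(z+\ell e_j)-F(z)|$ over the grid edges in direction $j$.

**Step 2: choose a shift and a direction.** Fix the last $d-k$ coordinates $v$ of a node. By Rademacher's theorem, $F(\cdot,v)$ is differentiable almost everywhere on $\mathbb R^k$. Differentiating along the vector of signs of its partial derivatives gives $\sum_{j\le k}|\partial_jF(\cdot,v)|\le1$.

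Bound each difference in $V_j(u)$ by the integral of $|\partial_jF|$ along its edge, and average over uniform $u$. With $D=[-\ell/2,(N+\frac12)\ell]^k$, we obtain
$$
\sum_{j\le k}\mathbb E\,V_j(u)\le\ell^{1-k}\sum_v\int_D\sum_{j\le k}|\partial_jF(y,v)|\,dy\le\ell^{1-k}N^{d-k}\bigl((N+1)\ell\bigr)^k=\ell K.
$$
Fix $u$ and $j$ with $V_j(u)\le\ell K/k$.

**Step 3: encode.** Record $j$. Also record some $\tilde u\in[-\ell/2,\ell/2]^k$ within $\eta/(2N)$ of $u$, taken from a fixed set of $\lceil N/\eta\rceil^k$ points. These choices give the last two terms of (4).

For $z\in Z_u$, let $q_z$ be an integer nearest to $F(z)/\gamma$. Record the differences of $q$ along all edges in direction $j$. There are fewer than $K$ of them, and their absolute values sum to at most $V=K+\ell K/(k\gamma)$. The number of possibilities is at most
$$
2^K\binom{K+\lfloor V\rfloor}K\le\bigl(2e(1+V/K)\bigr)^K,
$$
which gives the first term of (4).

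It remains to specify $q$ at the $K/(N+1)$ initial nodes of the lines in direction $j$. They form a connected grid whose first node is within $\ell/2$ of the origin. Record $q$ at that node, and its differences along a fixed spanning tree. Each of these integers has absolute value at most $1+1/\gamma$. This gives the second term of (4).

**Step 4: decode.** Given $x$, take the first node of $Z_{\tilde u}$ within $\ell/2$ of $x$, and let $z$ be the node of $Z_u$ with the same index. The value $G(x)=\gamma q_z$ is determined by the record, and
$$
|F(x)-G(x)|\le\frac\ell2+\frac\eta{2N}+\frac\gamma2=\frac12 .\qquad∎
$$

### A.3 Proof of Theorem 3.3

We repeatedly use $\gamma\ge\eta/2$ and $d^2\log(2n)\le Cn^d$.

**Case $n\ge d$.** Take $\tau=1$, $k=d$, $\eta=1/(4d+1)$ and $N=\lceil(T+1)/\ell\rceil$. Then $N\ge n\ge d$, $N\ell\ge T+\tau$, and
$$
K\le\Bigl(\frac{T+3}\ell\Bigr)^d\le e^{1/4}(T+3)^d\le e^{13/4}n^d,\qquad\frac\ell{k\gamma}=\frac4{1-1/N}\le8 .
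$$
Since $1/\gamma\le8d+2$ and $N\ge d$, every term of (4) is at most $Cn^d$. Proposition 3.1 gives the bound without a logarithmic factor.

Now fix $d$ and let $\varepsilon\to0$, so that $T\to\infty$. The first term of (4) is at most $(e^{1/4}\log_2(12e)+o(1))T^d$. The other terms of (4), and the additive terms in Proposition 3.1, are $o(T^d)$. This proves the statement on the upper limit.

**Case $n<d$.** Take $\tau=(1-\theta)/2$, $N=k=n$ and $\eta=\tau/n$. Then
$$
N\ell=n-\tau=T+\tau,\qquad K\le e\,n^d,\qquad\frac\ell{k\gamma}\le\frac2\tau,\qquad\frac1\gamma\le\frac{2n}\tau .
$$
Every term of (4) is at most $Cn^d\log(2/\tau)$, and so is $d^2\log(2n/\tau)$. Proposition 3.1 completes the proof. ∎

## B Proof of Theorem 3.4

**Step 1: the entropy.** Let $\Gamma=\{0,h,\dots,(n-1)h\}^d$. Consider a finite cover of $\mathcal H^\omega_R$ by sets of diameter at most $2\varepsilon$. Choose $a\in[0,R-\varepsilon]$ different from every value that their centers take on $\Gamma$.

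For $\xi\in\{-1,1\}^\Gamma$, the values $a+\varepsilon\xi_p$ differ by at most $2\varepsilon=\omega(h)$. They therefore extend to some $f_\xi\in\mathcal H^\omega_R$. If $f_\xi$ belongs to the set with center $G$, then $|a+\varepsilon\xi_p-G(p)|\le\varepsilon$. Since $G(p)\ne a$, this forces $\xi_p=\operatorname{sign}(G(p)-a)$. Each set thus contains at most one $f_\xi$, and $H_\varepsilon\ge n^d$.

**Step 2: the networks.** Suppose that $B=B_\varepsilon(\mathcal A;\phi)$ is finite. A network with at most $B$ bits is specified by $2P$ lengths in $\{0,\dots,B\}$, followed by at most $B$ binary digits. The targets approximated by one network form a set of diameter at most $2\varepsilon$. As the targets are continuous, this holds even if the error is an essential supremum. Hence
$$
H_\varepsilon\le B+2P\log_2(B+1). \tag{9}
$$
If $B\ge n^d$, there is nothing to prove. Otherwise (9) and Step 1 give the claim. ∎

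## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

**Step 1: zones and gaps.** Split $[0,T_0]$ into the *zones* $Z_i=[iw,iw+\sigma]$, $0\le i\le m$, and the *gaps* $(sw+\sigma,(s+1)w)$, $0\le s<m$. Let $I_i=[i\ell,(i+1)\ell]$. Since $w>\ell$,
$$
iw\ge i\ell,\qquad iw+\sigma=T_0-(m-i)w\le(i+1)\ell .
$$
Equality occurs only at the ends of $[0,T_0]$. Thus $I_i$ contains $Z_i$ and meets no other zone.

Define real numbers $g>0$ and $\pi>0$ by
$$
(n/m)^g=e^{d/(12n)},\qquad\pi=n^{-d}e^{d/(12n)} .
$$
We cover the points with at least $g$ coordinates in gaps by thin boxes, and pairs of the remaining points by thick boxes.

**Step 2: a random thin box.** For $0\le s<m$, consider the $n$ intervals
$$
[iw,(i+1)w]\quad(0\le i\le s),\qquad[iw+\sigma,(i+1)w+\sigma]\quad(s\le i<m).
$$
They cover $[0,T_0]$, and they cover the $s$th gap twice. Choose $s$ uniformly, and then one of its $n$ intervals uniformly. Every point is covered with probability at least $1/n$. A point in a gap is covered with probability at least $\frac1n(1+\frac1m)=\frac1m$.

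Take the product of $d$ independent such intervals. It has diameter $w$. It contains any given point with at least $g$ gap coordinates with probability at least $n^{-d}(n/m)^g=\pi$.

**Step 3: a random thick box.** For $0\le s<m$, the interval $P_s=[sw,(s+1)w+\sigma]$ contains $Z_s\cup Z_{s+1}$. Let $c_i\in\{1,2\}$ be the number of these intervals that contain $Z_i$, so that $\sum_ic_i=2m$.

Give each $P_s$ the weight $1/(4m)$, and each $I_i$ the weight $1-c_i/(4m)$. The total weight is $n-\frac14$. The intervals containing two given points of $Z_i$ have total weight at least $1$. Those containing two given points of $I_i$ have total weight at least $1-\frac1{2m}\ge\frac mn$.

Choose $d$ intervals independently, with probabilities proportional to these weights. Their product has diameter at most $w+\sigma$. Let $x,y$ lie in one cell, each with fewer than $g$ gap coordinates. By Step 1, $x_j$ and $y_j$ share a zone for all but fewer than $2g$ indices $j$. The box therefore contains both points with probability at least
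$$
\Bigl(n-\frac14\Bigr)^{-d}\Bigl(\frac mn\Bigr)^{2g}\ge n^{-d}e^{d/(4n)}e^{-d/(6n)}=\pi .
$$

**Step 4: a union bound.** The intervals above have at most $3n+1$ endpoints in total. These split $[0,T_0]$ into at most $7n$ singletons and open intervals. Membership in a box, and the number of gap coordinates, depend only on the classes of the coordinates. So there are at most $2(7n)^{2d}$ distinct covering requirements in Steps 2 and 3.

Choose $S=\lceil\pi^{-1}(2d\ln(7n)+1)\rceil$ independent boxes of each kind. The probability that some requirement fails is at most
$$
2(7n)^{2d}e^{-\pi S}\le2/e<1 .
$$
Fix an outcome in which none fails. A point in no thin box then has fewer than $g$ gap coordinates. Any two such points of one cell therefore lie in a common thick box. ∎

### C.2 Proof of Proposition 4.3

Divide distances by $h$ and values by $2\varepsilon$. The class then contains all $1$-Lipschitz functions on $[0,T]^d$ bounded by $1$, and the accuracy is $\frac12$. Put $\tau=1-\theta\le\frac12$ and $\ell=T/n=1-\tau/n$.

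**Step 1: a random target.** Consider the points $(p,v)$ with
$$
p\in\{0,\ell,\dots,n\ell\}^k,\qquad v\in\Bigl\{0,\tfrac T{n-1},\dots,T\Bigr\}^{d-k}.
$$
There are $J$ choices of $p$ and $n^{d-k}$ choices of $v$. Choose independent uniform variables $a_v\in[0,\frac1{2n}]$ and $\xi_{p,v}\in\{-1,1\}$, and set
$$
F(p,v)=a_v+\tfrac\ell2\,\xi_{p,v}.
$$
Values with the same $v$ differ by at most $\ell$. Values with different $v$ differ by at most $1+\frac1{2n}\le\frac T{n-1}$. Also $|F|\le1$. Hence $F$ extends to a member of the class.

**Step 2: each center is unlikely to approximate it.** Fix a center $G$ and a value of $v$. Both choices of $\xi_{p,v}$ give an error at most $\frac12$ only if
$$
|a_v-G(p,v)|\le\frac{1-\ell}2=\frac\tau{2n}.
$$
For each $p$, this event has probability at most $2\tau$. If it occurs for no $p$, then at most one of the $2^J$ sign vectors is admissible. Thus $G$ approximates $F$ at all $J$ points with probability at most $2\tau J+2^{-J}\le2^{1-J}$.

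These events are independent for different $v$. Any cover therefore has at least $2^{(J-1)n^{d-k}}$ members. ∎
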